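# Optimal Diversity of PageRank-Preserving Null Models for Sparse Random Digraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much randomness a degree-preserving null model can retain while it reproduces PageRank to a given accuracy. The input is a uniformly random digraph with prescribed bounded degrees. We assume in-degrees $k_v\ge2$, positive out-degrees, and a non-degeneracy condition that excludes, for example, regular graphs. With high probability, the number of graphs with the same degrees and $\ell_1$ PageRank error at most $n^{-\gamma}$ is
$$n^{\sum_v\max(k_v-\gamma,\,0)+o(n)}.$$
Almost all edges into nodes of in-degree above $\gamma$ can be replaced at this accuracy, and almost none into nodes of in-degree below $\gamma$. The Neighborhood Structure (NeSt) model of Stamm et al. is far from this optimum. On the same inputs and at every depth, its samples either keep almost all edges or have error at least $(\log n)^{-O(1)}$.

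## 1 Introduction

A null model has to resemble the observed network without copying it. The NeSt model of Stamm, Scholkemper, Strohmaier and Schaub [1] balances these demands with a depth $d$: it samples graphs that agree with the input for $d$ rounds of Color Refinement. Its authors prove that the PageRank error of a sample is at most $2\alpha^{d+1}$, where $\alpha$ is the damping factor. They also measure experimentally how many original edges a sample keeps, and compare the resulting trade-off with that of other models. This leaves open how good the trade-off can be, and how close NeSt comes to it.

In this paper we answer both questions for typical sparse directed networks. The limit is set by the in-degrees. A node with $k$ in-neighbors has about $n^k$ possible in-neighborhoods, and we show that accuracy $n^{-\gamma}$ costs it a factor $n^\gamma$, until only the original one is left.

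#### Contributions

Under the degree assumptions of Section 2, we compute the largest entropy of a degree-preserving null model with PageRank error $n^{-\gamma}$, for every fixed $\gamma>0$. For non-integer $\gamma$ we also compute the largest fraction of edges it can replace (Theorem 1). A degree-preserving version of the exponential random graph baseline of [1] attains this fraction, with a polylogarithmic loss in the error (Corollary 3). In contrast, NeSt runs out of diversity at inverse polylogarithmic error, whatever its depth (Theorem 4).

As an example, let half of the nodes have in- and out-degree 2, and the other half in- and out-degree 4. Up to $o(1)$, the fractions of replaced edges are as follows.

| Error $n^{-\gamma}$ | $0<\gamma<2$ | $2<\gamma<4$ | $\gamma>4$ |
|---|---|---|---|
| Best degree-preserving model | $1$ | $2/3$ | $0$ |
| NeSt, at any depth with this accuracy | $0$ | $0$ | $0$ |

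#### Null models and centralities

**Neighborhood-preserving models.** Besides [1], the closest work is that of Bordenave and Caputo [2], who count sparse graphs with a given distribution of neighborhoods of fixed depth. A polynomially small PageRank error is not a constraint of this kind, because it involves walks that cross the whole graph.

**Inverse centrality problems.** Nicosia et al. [3] realize prescribed centralities by tuning edge weights. Our graphs are unweighted, and we count the realizations.

**PageRank on random digraphs.** The limiting distribution of PageRank is known from tree approximations [4, 5], and its extreme values are studied in [6]. We need to compare sums of scores at resolutions much finer than the typical gap between two scores.

**Anti-concentration.** Our main estimate borrows three ideas. Local resampling by switchings is used by Bauerschmidt, Knowles and Yau [7]. The iterated Cauchy–Schwarz bound for generalized inner products is due to Babai, Nisan and Szegedy [8]. Berkowitz [9], building on Gilmer and Kopparty [10], combines such decoupling with a series expansion of the error term. We apply these ideas to chains of switches whose lengths are tuned to a Fourier frequency.

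#### Outline

We first fix notation and then derive the optimal trade-off from an anti-concentration lemma. Next we analyze NeSt at all depths and discuss the limits of the results. The appendix proves the lemma.

## 2 Preliminaries and Notation

**Graphs.** Fix $\alpha\in(0,1)$, an integer $\Delta\ge2$ and $\kappa>0$. The nodes $V=\{1,\dots,n\}$ have prescribed in-degrees $k_v$ and out-degrees $D_v$, both summing to $m$. We assume throughout:

* **(A)** $2\le k_v\le\Delta$ and $1\le D_v\le\Delta$ for all $v$.
* **(B)** The quantity $D_v-\alpha k_v$ takes no value on more than $(1-\kappa)n$ nodes.

Some condition like (B) is needed. If $D_v-\alpha k_v$ is constant, every graph with these degrees has PageRank $D_v/m$.

Let $\mathcal G$ be the set of simple digraphs (no loops or parallel edges) with these degrees. We write $N_G(v)$ for the in-neighborhood of $v$. *With high probability* (whp) means with probability $1-o(1)$ as $n\to\infty$, and *polylog* stands for $\log^{O(1)}n$. Implicit constants may depend on all fixed parameters.

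**PageRank.** Let $A$ be the adjacency matrix and $D=\operatorname{diag}(D_v)$. PageRank is the solution of $x=\alpha A^\top D^{-1}x+\frac{1-\alpha}{n}\mathbf 1$. We compare $G,H\in\mathcal G$ by their sum of absolute errors and their diversity,
$$\operatorname{SAE}(G,H)=\|x(G)-x(H)\|_1,\qquad \operatorname{div}(G,H)=|E(G)\setminus E(H)|/m .$$
The Jaccard diversity used in [1] equals $2\operatorname{div}/(1+\operatorname{div})$.

The *flow* of a node is $w_v=nx_v/D_v$, and $w(S)=\sum_{u\in S}w_u$. Flows satisfy
$$(D/\alpha-A^\top)\,w=\tfrac{1-\alpha}{\alpha}\mathbf 1,\qquad \sum_vD_vw_v=n. \tag{1}$$
With $w$ the flow in $G$, define the *residual* $\operatorname{res}_v=w(N_H(v))-w(N_G(v))$. If $\tilde A,\tilde w$ belong to $H$, then $(D/\alpha-\tilde A^\top)(\tilde w-w)=\operatorname{res}$. Since $\|\tilde A^\top z\|_1\le\|Dz\|_1$ for all $z$,
$$(1/\alpha-1)\,n\operatorname{SAE}\ \le\ \|\operatorname{res}\|_1\ \le\ (1/\alpha+1)\,n\operatorname{SAE}. \tag{2}$$

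**Configurations.** A *configuration* $\sigma$ is a bijection from the $m$ in-stubs to the $m$ out-stubs. We identify an edge $e$ with its in-stub, so its head $\operatorname{hd}(e)$ is fixed and its tail $\operatorname{tl}(e)$ depends on $\sigma$. If some edges of a uniform configuration are revealed adaptively, the remaining stubs are still matched uniformly.

For bounded degrees, a uniform configuration is simple with probability bounded away from zero, and it is then uniform on $\mathcal G$ (see [11]). Hence $|\mathcal G|=n^m\exp(O(n))$, and statements that hold whp transfer from configurations to $\mathcal G$.

**Walks.** A directed walk through $v_0,\dots,v_\ell$, where $\ell\ge0$, has *weight* $\prod_{i=0}^{\ell}\alpha/D_{v_i}$. The entry $R_{uv}$ of $R=(D/\alpha-A^\top)^{-1}$ is the total weight of the walks from $v$ to $u$. The walks with $\ell$ edges from a given node have total weight at most $\alpha^{\ell+1}$.

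Put $L=\lfloor\log n/(10\log 2\Delta)\rfloor$ and fix $\beta\in(0,\frac12]$ with $\alpha^L=O(n^{-\beta})$. A walk is *short* if it has at most $L$ edges, and *long* otherwise. The long walks from any node have total weight $O(n^{-\beta})$, and only $O(\Delta^L)$ short walks end in any node. So in every configuration
$$(1-\alpha)/\Delta\le w_v=O(n^{1-\beta}). \tag{3}$$

The *in-ball* of depth $t$ of a node is the union of the walks with at most $t$ edges that end in it. A node is *tree-like* if, ignoring directions, the nodes within distance $3L$ of it induce a tree. Exploring them reveals $O(n^{0.3})$ edges, so each node is tree-like with probability $1-O(n^{-0.4})$.

### 2.1 Color refinement and NeSt

We use the variant for which [1] proves its PageRank bound. The initial color is $c^{(0)}(v)=D_v$. The color $c^{(t+1)}(v)$ consists of $c^{(t)}(v)$ and the multiset of colors $c^{(t)}$ of the in-neighbors of $v$. NeSt at depth $d\ge1$ is uniform on the graphs in $\mathcal G$ whose nodes have the same colors $c^{(d)}$ as in $G$. These graphs arise by permuting tails among the edges with equal $c^{(d-1)}(\operatorname{tl}(e))$.

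The switching algorithm of [1] also requires equal $c^{(d-1)}(\operatorname{hd}(e))$. Our results cover both versions. Let the *type* of an edge be its tail color in the first case and its pair of colors in the second. A *NeSt sample* is the graph of $\sigma\circ\pi$, where $\sigma$ represents $G$ and $\pi$ is uniform among the type-preserving permutations that give a simple graph. All resulting graphs arise from equally many $\pi$.

## 3 The optimal trade-off

A degree-preserving null model with error at most $\delta$ is a distribution on
$$\mathcal B_G(\delta)=\{H\in\mathcal G:\operatorname{SAE}(G,H)\le\delta\}.$$
Its largest possible entropy is $\log|\mathcal B_G(\delta)|$. Define $\Psi(\gamma)=\sum_v\max(k_v-\gamma,0)$.

**Theorem 1.** *Assume (A) and (B). Fix $\gamma>0$ and let $n^{-\gamma}\le\delta\le n^{-\gamma}\log^2n$. For uniform $G\in\mathcal G$, whp:*

1. *$\log|\mathcal B_G(\delta)|=\Psi(\gamma)\log n+O(n\log\log n)$.*
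2. *Every $H\in\mathcal B_G(\delta)$ contains all but $O(n/\log n)$ of the edges of $G$ into nodes with $k_v<\gamma$.*
3. *All but a fraction $\exp(-\Omega(n\sqrt{\log n}))$ of the graphs in $\mathcal B_G(\delta)$ contain only $O(n/\sqrt{\log n})$ of the edges of $G$ into nodes with $k_v>\gamma$.*

*In particular, if $\gamma$ is not an integer,*
$$\max_{H\in\mathcal B_G(\delta)}\operatorname{div}(G,H)=\frac1m\sum_{v:\,k_v>\gamma}k_v+o(1). \tag{4}$$

Call $S\subseteq V\setminus\{v\}$ an *$\varepsilon$-alternative* for $v$ if $|S|=k_v$, $S\ne N_G(v)$ and $|w(S)-w(N_G(v))|\le\varepsilon$. The next lemma says that alternatives are rare at every polynomial scale. It is proved in the appendix.

**Lemma 2.** *Assume (A) and (B). For every $B\ge1$ there is a $C$ with the following property. Let $v$ be a node, $S$ a set of nodes, $\tau_0$ a partial configuration with at most $\log^Bn$ edges, and $\varepsilon\ge n^{-B}$. In a uniform configuration,*
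$$\Pr\big(v\text{ is tree-like and }S\text{ is an }\varepsilon\text{-alternative for }v\ \big|\ \tau_0\big)\le\varepsilon\log^Cn .$$

### 3.1 Many graphs have nearly the same PageRank

*Proof of the lower bound in Theorem 1(1).* We use the pigeonhole principle. Let $T=\{v:k_v>\gamma\}$ and $q=n^{1+\gamma}/(1-\alpha)$. Put two graphs in the same *cell* if they have the same edges into $V\setminus T$ and the same values $\lfloor qx_v\rfloor$ for $v\in T$.

Let $z$ be the difference of the PageRank vectors of two graphs in one cell. Then $|z_v|\le1/q$ on $T$, and $z_v=\alpha(A^\top D^{-1}z)_v$ outside $T$. Hence $\|z\|_1\le n/q+\alpha\|z\|_1$, which gives $\|z\|_1\le n^{-\gamma}$.

The integers $\lfloor qx_v\rfloor$ sum to at most $q$. They therefore have at most $\binom{|T|+\lfloor q\rfloor}{|T|}\le n^{\gamma|T|}\exp(O(n))$ joint values. The edges into a node $v\notin T$ can be chosen in at most $n^{k_v}$ ways. So there are at most $n^{m-\Psi(\gamma)}\exp(O(n))$ cells.

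Cells smaller than $\exp(-n)$ times the average size cover at most a fraction $\exp(-n)$ of $\mathcal G$. Thus whp the cell of $G$ has at least $n^{\Psi(\gamma)}\exp(-O(n))$ elements. ∎

### 3.2 No degree-preserving model does better

*Proof of the rest of Theorem 1.* Let $\varepsilon=\delta\log n$. Call $v$ *ordinary* if it is tree-like and has at most $\Lambda n^{k_v-\gamma}$ $\varepsilon$-alternatives, of which at most $\Lambda n^{k_v-1-\gamma}$ meet $N_G(v)$.

Condition on the in-edges of $v$. There are at most $n^{k_v}$ candidate sets, and at most $\Delta n^{k_v-1}$ of them meet $N_G(v)$. By Lemma 2 and Markov's inequality, a suitable polylogarithmic $\Lambda$ makes $v$ ordinary with probability $1-O(\log^{-2}n)$. So whp all but $n/\log n$ nodes are ordinary. Fix such a $G$.

For $H\in\mathcal B_G(\delta)$, let $U$ be the set of nodes that are not ordinary or have $|\operatorname{res}_v|>\varepsilon$. By (2), $|U|=O(n/\log n)$. Hence there are $\exp(O(n))$ choices for $U$ and the in-neighborhoods of its nodes. Every other node receives $N_G(v)$ or an alternative, which leaves it at most $2\Lambda n^{\max(k_v-\gamma,0)}$ choices. Multiplying proves part 1.

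An ordinary node with $k_v<\gamma$ has no alternative when $n$ is large. This proves part 2.

For part 3, put $\eta=\lfloor\gamma\rfloor+1-\gamma\in(0,1]$. A node $v\notin U$ with $k_v>\gamma$ that keeps an in-neighbor has at most $2\Lambda n^{k_v-\gamma-\eta}$ choices. The set of these nodes can be chosen in at most $2^n$ ways. So the number of graphs $H$ with at least $n/\sqrt{\log n}$ such nodes is at most
$$n^{\Psi(\gamma)}\exp\big(O(n\log\log n)-\eta n\sqrt{\log n}\big).$$
Comparing with part 1 finishes the proof. ∎

### 3.3 A model that attains the optimum

The baseline in [1] weights each graph exponentially in its SAE. We restrict it to $\mathcal G$.

**Corollary 3.** *Assume (A) and (B), and fix a non-integer $\gamma>0$. Draw $H\in\mathcal G$ with probability proportional to $\exp(-n^{1+\gamma}\operatorname{SAE}(G,H))$. Whp over uniform $G$ and over $H$, we have $\operatorname{SAE}(G,H)\le n^{-\gamma}\log^2n$, and $\operatorname{div}(G,H)$ equals the right side of (4).*

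*Proof.* The normalizing constant is at least $\max\{1,\ |\mathcal B_G(n^{-\gamma})|\exp(-n)\}$. The graphs with SAE above $\delta=n^{-\gamma}\log^2n$ have total weight at most $n^m\exp(-n\log^2n)=o(1)$. By Theorem 1(1), every graph has probability at most $n^{-\Psi(\gamma)}\exp(O(n\log\log n))$. So the exceptions in Theorem 1(3) have total probability $o(1)$. Parts 2 and 3 give the diversity. ∎

## 4 The effect of depth on NeSt

**Theorem 4.** *Assume (A) and (B). There is a constant $C$ such that a uniform $G\in\mathcal G$ whp has the following property. For every depth $d\ge1$, a NeSt sample $H$ satisfies*
$$\operatorname{div}(G,H)\le\log^Cn\cdot\operatorname{SAE}(G,H)+(\log n)^{-1/2}$$
*with probability at least $1-(\log n)^{-1/4}$.*

We treat large and small depths separately.

### 4.1 Large depth freezes the network

**Lemma 5.** *There is a $d^*=\log_2\log n+O(1)$ such that whp no tree-like node shares its color $c^{(d^*)}$ with another node.*

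*Proof.* Consider the branching process in which each individual has the degree pair of the tail of a uniform edge, and its children are its in-neighbors. Let $p_t$ be the largest probability of a value of $c^{(t)}$ at the root.

This color determines how many individuals of generation $t-1$ have the degree pair that is most common in $V$. Given the size of that generation, which is at least $2^{t-1}$, this number is binomial. By (A) and (B), its success probability lies in $[\Delta^{-3},1-\kappa/\Delta]$. So $p_t\to0$ uniformly in $n$.

Moreover, $c^{(t+1)}$ determines the multiset of colors of at least two independent children, so $p_{t+1}\le\Delta!\,p_t^2$. Hence $p_t\le n^{-3}$ for some $t=\log_2\log n+O(1)$. Put $d^*=t+2$.

Call $(a,a')$ a *coincidence* if $c^{(t+1)}(a)=c^{(t+1)}(a')$ and the in-ball of depth $t+1$ of $a$ is a tree disjoint from that of $a'$. Reveal the in-ball of $a'$ first. Each degree pair then found at a new node in the in-ball of $a$ has at most $1+\text{polylog}/n$ times its probability in the branching process. A coincidence leaves at most $\Delta$ options for the color $c^{(t)}$ of the first in-neighbor of $a$, so it has probability $O(n^{-3})$. Whp there is no coincidence.

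Now suppose that a tree-like $u$ shares $c^{(t+2)}$ with $u'\ne u$. If their in-balls of depth $t+2$ are disjoint, let $a$ be any in-neighbor of $u$.

Otherwise both in-balls lie in the tree around $u$. After exchanging names if necessary, this tree has no directed path from $u$ to $u'$. Let $a$ be an in-neighbor of $u$ off the tree path from $u$ to $u'$. The tree path from any node in the in-ball of $a$ to $u'$ passes through $u$, so it is not directed. Thus the in-ball of $a$ avoids that of $u'$.

In both cases $u'$ has an in-neighbor $a'$ with the same color $c^{(t+1)}$ as $a$, and $(a,a')$ is a coincidence. ∎

An edge whose tail has a unique color belongs to every sample. So whp all samples at all depths $d>d^*$ have diversity $O(n^{-0.3})$. This proves Theorem 4 for these depths.

### 4.2 At small depth, rewired nodes create error

*Proof of Theorem 4 for $d\le d^*$.* Call $v$ *cheap* if $N_H(v)$ is an $\varepsilon$-alternative for $v$, where $\varepsilon\ge1/n$ is chosen below. By (2),
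$$\operatorname{div}(G,H)\le\Delta\cdot\#\{\text{cheap nodes}\}/m+O(\operatorname{SAE}(G,H)/\varepsilon). \tag{5}$$
Let $m_\lambda$ be the number of edges of type $\lambda$. Put $\bar m_\lambda=\max(1,\mathbb Em_\lambda)$, with the expectation over a uniform configuration. Write $m(e)$ and $\bar m(e)$ for these values at the type of $e$.

**Rewiring probabilities.** For fixed $G$, distinct edges $e_1,\dots,e_k$ with $k\le\Delta$, and any $e_1',\dots,e_k'$,
$$\Pr\big(\pi(e_i)=e_i'\text{ for all }i\big)=O\Big(\prod_i1/m(e_i)\Big). \tag{6}$$
To see this, condition on $\pi(e_1),\dots,\pi(e_{i-1})$. If $\pi(e_i)=e_i'$, exchange the values of $\pi$ at $e_i$ and at another edge $e$ of the same type. All but $O(1)$ choices of $e$ respect both simplicity and the conditioning. The new permutation determines $e$ as the preimage of $e_i'$. So the conditional probability is at most $1/\max(1,m(e_i)-O(1))$.

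**Class sizes.** A type with $1\le m_\lambda<\bar m_\lambda/\log n$ has $\bar m_\lambda=\mathbb Em_\lambda$. Hence at most $m/\log n$ edges have $m(e)<\bar m(e)/\log n$.

For an upper bound, note that the type of $e$ is determined by the in-ball of depth $d$ of its head. This ball meets the balls of at most $b$ edges, for a polylogarithmic $b$. Let $s=\lceil\log^2n\rceil$. A partial configuration with $j$ edges has probability $(m-j)!/m!$, which lies in $[m^{-j},2m^{-j}]$ for polylogarithmic $j$. So the expected number of ordered $s$-tuples of edges of type $\lambda$ with disjoint balls is at most $2(\mathbb Em_\lambda)^s$.

If $m_\lambda\ge2sb\,\bar m_\lambda$, a greedy choice gives at least $(sb\,\bar m_\lambda)^s$ such tuples. This event therefore has probability at most $2(sb)^{-s}\,\mathbb Em_\lambda$. Summing over $\lambda$, with probability $1-n^{-\omega(1)}$ we have
$$m_\lambda\le\text{polylog}\cdot\bar m_\lambda\quad\text{for all }\lambda. \tag{7}$$

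**Counting cheap nodes.** Let $v$ have in-stubs $e_1,\dots,e_k$. For a tuple $e'=(e_1',\dots,e_k')$ of in-stubs put
$$\chi(v,e')=\prod_i\frac{\mathbf 1[e_i\text{ and }e_i'\text{ have the same type}]}{\bar m(e_i)} .$$
Let $I(v,e')$ indicate that $v$ is tree-like and that the tails of $e'$ form an $\varepsilon$-alternative for $v$. By (6), the expected number of cheap nodes given $G$ is at most
$$\#\{\text{nodes that are not tree-like}\}+\frac m{\log n}+O(\log^\Delta n)\sum_{v,e'}\chi(v,e')\,I(v,e').$$

Reveal the in-balls of depth $d$ of $v$ and of the heads of $e'$. They have polylogarithmically many edges, and they determine $\chi(v,e')$ and the tails of $e'$. Lemma 2 thus gives $\mathbb E[\chi I]\le\varepsilon\cdot\text{polylog}\cdot\mathbb E\chi$. Furthermore, $\sum_{e'}\chi(v,e')=\prod_im(e_i)/\bar m(e_i)$ never exceeds $m^\Delta$, so by (7) its expectation is polylogarithmic.

We can therefore choose $\varepsilon=1/\text{polylog}$ so that the expected number of cheap nodes is $O(n/\log n)$ at each depth $d\le d^*$. By Markov's inequality, whp $G$ is such that the conditional expectation is at most $n\log^{-0.9}n$ at all these depths. A second application of Markov's inequality and (5) finish the proof. ∎

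### 4.3 The size of the gap

Theorem 4 is tight up to the value of $C$. For $d=\lceil c\log\log n\rceil$ with small $c>0$, there are $\exp(O(\Delta^d))\le\sqrt n$ types. By (6), a sample keeps $O(\sum_e1/m(e))=O(\sqrt n)$ edges in expectation. By the bound of [1], its error is at most $2\alpha^{d+1}=(\log n)^{-\Omega(1)}$.

The gap to Theorem 1 is not merely the price of efficiency, because one sort and one greedy pass already give polynomially small error.

**Proposition 6.** *Assume (A). From any $G\in\mathcal G$ and its PageRank vector, one can compute in polynomial time an $H\in\mathcal G$ with $\operatorname{div}(G,H)=1-O(1/\log n)$ and $\operatorname{SAE}(G,H)=O(\log^2n/n)$.*

*Proof.* By (1), at most $n/\log n$ edges have a tail with flow above $\log n$. Sort the other edges by the flow of their tails, and cut the list into blocks of $\lceil\log n\rceil$ edges. Within each block, repeatedly exchange the tails of two untouched edges, provided this creates no loop, no edge of $G$ and no previously created edge.

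Each edge has $O(1)$ forbidden partners, so $O(1)$ edges per block stay untouched. A block contributes at most its size times its range of flows to $\|\operatorname{res}\|_1$. The ranges sum to at most $\log n$. Now apply (2). ∎

## 5 Discussion

**Efficient sampling.** Corollary 3 describes a distribution and says nothing about mixing times. Proposition 6 finds a graph of asymptotically optimal diversity for $\gamma<1$. We leave open whether this can be done in polynomial time for every $\gamma$.

**Undirected graphs.** Our upper bound treats in-neighborhoods separately, which works because a directed edge enters only one residual. An undirected edge enters two, and we do not determine the optimum in that case. Unbounded degrees and in-degrees below two are not covered either.

**Coarser colors.** Stamm et al. suggest clustering colors instead of hashing them. Our results support this suggestion: exact colors identify almost every node after $O(\log\log n)$ rounds, whereas grouping edges by flow keeps almost all of them movable at error $n^{-1+o(1)}$. Theorem 1 limits what any such degree-preserving variant can gain.

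## 6 Conclusion

For random digraphs satisfying (A) and (B), we have determined the trade-off between PageRank accuracy and diversity among degree-preserving null models. As the error falls, nodes freeze in order of their in-degree, those of in-degree $k$ at error $n^{-k+o(1)}$. NeSt freezes almost all of them at inverse polylogarithmic error. Preserving neighborhood trees is thus far more restrictive than approximating the centrality computed from them.

## References

1. F. I. Stamm, M. Scholkemper, M. Strohmaier, M. T. Schaub. Neighborhood Structure Configuration Models. arXiv:2210.06843.
2. C. Bordenave, P. Caputo. Large deviations of empirical neighborhood distribution in sparse random graphs. *Probab. Theory Related Fields* 163 (2015).
3. V. Nicosia, R. Criado, M. Romance, G. Russo, V. Latora. Controlling centrality in complex networks. *Sci. Rep.* 2 (2012).
4. N. Chen, N. Litvak, M. Olvera-Cravioto. Generalized PageRank on directed configuration networks. *Random Structures Algorithms* 51 (2017).
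5. A. Garavaglia, R. van der Hofstad, N. Litvak. Local weak convergence for PageRank. arXiv:1803.06146.
6. X. S. Cai, P. Caputo, G. Perarnau, M. Quattropani. Rankings in directed configuration models with heavy tailed in-degrees. arXiv:2104.08389.
7. R. Bauerschmidt, A. Knowles, H.-T. Yau. Local semicircle law for random regular graphs. *Comm. Pure Appl. Math.* 70 (2017).
8. L. Babai, N. Nisan, M. Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *J. Comput. System Sci.* 45 (1992).
9. R. Berkowitz. A local limit theorem for cliques in $G(n,p)$. arXiv:1811.03527.
10. J. Gilmer, S. Kopparty. A local central limit theorem for triangles in a random graph. *Random Structures Algorithms* 48 (2016).
11. C. Cooper, A. Frieze. The size of the largest strongly connected component of a random digraph with a given degree sequence. *Combin. Probab. Comput.* 13 (2004).
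12. C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete* 5 (1966).

## 7 Appendix

We prove Lemma 2 with Esseen's inequality [12]. For every real random variable $F$ and every $\varepsilon>0$,
$$\Pr(|F|\le\varepsilon)=O\Big(\varepsilon\int_{-1/\varepsilon}^{1/\varepsilon}|\mathbb E\exp(\mathrm i\xi F)|\,d\xi\Big), \tag{8}$$
with an absolute constant. For each frequency $\xi$ we build many chains of switches. Performing all switches of one chain opens a new walk that contributes a term of order $1/|\xi|$ to $F$. Decoupling then removes the larger terms that involve fewer switches.

### 7.1 Two auxiliary lemmas

Let $\langle t\rangle$ denote the distance from $t$ to $2\pi\mathbb Z$.

**Lemma 7.** *There is a $c_0\in(0,1)$ such that, for every configuration, every real $t$ and every $|\theta|\le c_0$, a uniform edge $e$ satisfies*
$$\Pr\big(\langle\theta(w_{\operatorname{tl}(e)}-t)\rangle\ge c_0|\theta|/2\big)\ge c_0/2 .$$

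*Proof.* Let $Y,Y'$ be independent copies of $w_{\operatorname{tl}(e)}$, and let $\eta>0$ be a small constant. Suppose that $\Pr(|Y-a|\le\eta)>1-\eta$ for some $a$. Then $a\ge(1-\alpha)/\Delta-\eta$. By (1), all but $2\eta m$ nodes satisfy
$$|a(D_v-\alpha k_v)-(1-\alpha)|\le2\Delta\eta .$$
The values $D_v-\alpha k_v$ lie in a fixed finite set. For small $\eta$ they must therefore agree on all these nodes, contradicting (B).

Hence $\Pr(|Y-Y'|>\eta)\ge\eta$. Put $c_0=\eta/4$. Since $\mathbb EY=n/m\le1$, Markov's inequality shows that $c_0\le|Y-Y'|\le1/c_0$ with probability at least $c_0$. On this event $\langle\theta(Y-Y')\rangle\ge c_0|\theta|$, so at least one of $Y,Y'$ satisfies the claimed inequality. ∎

For a power series $P$, let $\|P\|$ be the sum of $|\text{coefficient}|\cdot2^{\text{degree}}$ over its monomials. This norm is submultiplicative.

**Lemma 8.** *Fix $r\ge1$ and $c\in(0,1]$. Let $y_{ij}$, for $1\le i\le r$ and $1\le j\le J$, be independent uniform bits. Suppose that*
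$$\Phi=\Phi_0+\sum_j\vartheta_j\prod_iy_{ij}+P$$
*has real coefficients, with $\deg\Phi_0<r$, all $\langle\vartheta_j\rangle\ge c$, and $\|P\|\le1$. Then $|\mathbb E\exp(\mathrm i\Phi)|\le\exp(1-\Omega(J))$.*

*Proof.* Take two independent copies $y_i^0,y_i^1$ of each row $y_i=(y_{ij})_j$, and put
$$\square\Phi=\sum_{a\in\{0,1\}^r}(-1)^{a_1+\dots+a_r}\,\Phi(y_1^{a_1},\dots,y_r^{a_r}).$$
Applying Cauchy–Schwarz once per row gives $|\mathbb E\exp(\mathrm i\Phi)|^{2^r}\le\mathbb E\exp(\mathrm i\square\Phi)$. Each monomial of $\Phi_0$ misses a row, so
$$\square\Phi=\sum_j\vartheta_j\prod_i(y^0_{ij}-y^1_{ij})+\square P .$$
The terms of the sum are independent, and the $j$-th has
$$\mathbb E\exp\Big(\mathrm i\vartheta_j\prod_i(y^0_{ij}-y^1_{ij})\Big)=1-2^{-r}(1-\cos\vartheta_j)\in[0,\mu],$$
where $\mu=1-2^{-r}(1-\cos c)\in[\frac12,1)$.

Expand $\exp(\mathrm i\square P)$ into monomials. Its norm is at most $\exp(2^r)$. A monomial of degree $\ell$ involves at most $\ell$ indices $j$, so it contributes at most $\mu^{J-\ell}\le2^\ell\mu^J$ times the absolute value of its coefficient. Hence $\mathbb E\exp(\mathrm i\square\Phi)\le\exp(2^r)\mu^J$. ∎

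### 7.2 A bound on the characteristic function

Let $f\in\{0,\pm1\}^V$ have at most $2\Delta$ nonzero entries. For a node $a$, define
$$g(a)=\sum_uf_u\cdot(\text{total weight of the short walks from }a\text{ to }u).$$
A partial configuration $\tau$ *shields* $a$ if, in every extension of $\tau$, all short walks from $a$ lie in $\tau$. In that case $\tau$ determines $g(a)$. Put $M=\lceil\log^2n\rceil$.

**Proposition 9.** *Fix $B\ge1$. Let $\tau$ have at most $n^{1/3}$ edges, and let $e_{01},\dots,e_{0M}$ be distinct in-stubs not matched by $\tau$. Suppose that $\tau$ shields their heads, and that $g_j=g(\operatorname{hd}(e_{0j}))$ satisfies $|g_j|\ge\log^{-B}n$ for all $j$. Then*
$$\big|\mathbb E[\exp(\mathrm i\xi f^\top w)\mid\tau]\big|=O(n^{-B})\qquad\text{for }\ \log^{B+1}n\le|\xi|\le n^B .$$

*Proof.* Let $\sigma$ be a uniform extension of $\tau$. Put $r=\lceil4B/\beta\rceil$, $\rho_j=(c_0/|\xi g_j|)^{1/r}$ and $\rho=\max_j\rho_j$. Since $|g_j|=O(1)$,
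$$\rho=o(1),\qquad1/\rho_j=O(n^{\beta/4}),\qquad|\xi|\rho^r\le\log^Bn. \tag{9}$$

**Step 1: chains of switches.** Draw independent uniform in-stubs $e_{ij}$ for $1\le i\le r$ and $1\le j\le M$. Starting at $\operatorname{tl}(e_{i-1,j})$, go backwards along the first in-stub of each node until the walk has weight at most $\rho_j$. Let $h_{ij}$ be the first in-stub of the node at which we stop.

This defines a walk from $\operatorname{hd}(h_{ij})$ to $\operatorname{tl}(e_{i-1,j})$, the $i$-th *link* of *chain* $j$. It has $O(\log n)$ nodes and weight $\omega_{ij}\in[\rho_j\alpha/\Delta,\rho_j]$. Thus $\theta_j=\xi g_j\prod_i\omega_{ij}$ satisfies
$$c_0(\alpha/\Delta)^r\le|\theta_j|\le c_0. \tag{10}$$

We reveal the chains one after another. For chain $j$, first reveal $\operatorname{tl}(e_{0j})$. Then, for $i=1,\dots,r$:

1. Reveal the remaining nodes of the $i$-th link, one at a time.
2. Reveal the in-stub $e_{ij}$, and hence its head.
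3. Declare $\{h_{ij},e_{ij}\}$ a *switch*, and reveal both of its tails.

A node is *old* if it lies in $\operatorname{supp}f$, is incident to $\tau$, or was met earlier. The heads of the $e_{0j}$ are old, since they are shielded. Meeting an old node is a *collision*, and it ends the current chain. Let $Z$ be the set of nodes that were new when met. Then $|Z|=O(\log^3n)$. The switches are disjoint, and all their heads lie in $Z$.

For $y\in\{0,1\}^{r\times M}$, obtain $\sigma_y$ from $\sigma$ by exchanging the tails in every declared switch with $y_{ij}=1$. For fixed $y$ and fixed $e_{ij}$, the map $\sigma\mapsto\sigma_y$ is injective. Indeed, a switch is declared before either tail is revealed, so we can rerun the procedure on $\sigma_y$ and undo each exchange on reaching it.

Hence $\sigma_y$ is again a uniform extension of $\tau$. It suffices to show that, with probability $1-O(n^{-B})$ over $\sigma$ and the $e_{ij}$, the average over uniform $y$ satisfies
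$$\big|\mathbb E_y\exp(\mathrm i\xi f^\top w(\sigma_y))\big|\le\exp(-\Omega(M)). \tag{11}$$

**Step 2: many chains are good.** Let $t$ be a sufficiently large constant. Each of the following four statements holds with probability $1-O(n^{-B})$.

*(a) There are fewer than $t$ collisions.* Step 1 consists of $O(\log^3n)$ trials, each with conditional collision probability $O(n^{-2/3})$.

*(b) There are fewer than $t$ leaks.* A *leak* is an edge that was not revealed in Step 1, has its tail in $Z$, and lies on a short walk ending in $Z\cup\operatorname{supp}f$. Exploring these walks backwards reveals $O(n^{1/9})$ edges. Each newly revealed edge has its tail in $Z$ with conditional probability $O(|Z|/n)$.

*(c) There are fewer than $t$ heavy side edges.* A *side edge* is an edge with head in $Z$ that was not revealed in Step 1. Let $W_u$ be the total weight of the walks that end in $u$ and use no edge with head in $Z$, where walks starting in $Z$ are counted $n$ times. Then $W_u\ge\alpha/\Delta$ and $\sum_uW_u=O(n\log^3n)$. A side edge $a$ is *heavy* if $W_{\operatorname{tl}(a)}>n^{\beta/4}$.

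To prove (c), condition on Step 1 and fix distinct side edges $a_1,\dots,a_t$. Draw distinct $a_1',\dots,a_t'$ uniformly from the unrevealed in-stubs with head outside $Z$. Define $W'\le W$ by also discarding the walks that use some $a_l'$.

Walks with more than $\log^2n$ edges contribute $o(1)$ to $W_u$. Any other walk is discarded with probability $O(\log^2n/n)$. So $\mathbb E[W_u-W_u'\mid\sigma]=o(W_u)$, and Markov's inequality gives
$$\Pr(\text{all }a_l\text{ are heavy})\le2\Pr\big(W'_{\operatorname{tl}(a_l)}>n^{\beta/4}/2\text{ for all }l\big).$$
Exchanging the tails of $a_l$ and $a_l'$ for all $l$ preserves both the law of $\sigma$ and the vector $W'$. So the right side is at most
$$2\Pr\big(W_{\operatorname{tl}(a'_l)}>n^{\beta/4}/2\text{ for all }l\big)=O\big((n^{-\beta/4}\log^3n)^t\big).$$
A union bound over the polylogarithmically many $t$-tuples of side edges proves (c).

*(d) At least $c_0M/4$ chains satisfy*
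$$\big\langle\theta_j\big(w_{\operatorname{tl}(e_{rj})}-w_{\operatorname{tl}(h_{rj})}\big)\big\rangle\ge c_0|\theta_j|/2\quad\text{in }\sigma. \tag{12}$$
These quantities are defined whether or not collisions occur. Condition on $\sigma$ and on all $e_{ij}$ with $i<r$. By (10) and Lemma 7, the events (12) are then independent, each with probability at least $c_0/2$. Chernoff's bound proves (d).

Call a chain *good* if it has no collision, no collision hits one of its nodes, no leak leaves its nodes, no heavy side edge enters its nodes, and (12) holds. Under (a)–(d), there are $\Omega(M)$ good chains.

Fix the bits of all other chains arbitrarily. Let $\sigma'$ be the configuration with these bits and with all bits of good chains equal to zero. Let $R'$ and $w'$ be its walk matrix and its flow. From now on, $s$ and $s'$ range over the switches $(i,j)$ of good chains.

**Step 3: good switches interact mainly along links.** Performing switch $s$ adds $p_sq_s^\top$ to $A^\top$, where
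$$p_s=\mathbf 1_{\operatorname{hd}(h_s)}-\mathbf 1_{\operatorname{hd}(e_s)},\qquad q_s=\mathbf 1_{\operatorname{tl}(e_s)}-\mathbf 1_{\operatorname{tl}(h_s)} .$$
Put $b_s=f^\top R'p_s$, $K_{ss'}=q_s^\top R'p_{s'}$ and $X_s=q_s^\top w'$. For $s=(i,j)$ we claim that
$$b_s=g_j\omega_{1j}\,\mathbf 1[i=1]+O(n^{-\beta}),\qquad K_{ss'}=\omega_{s'}\,\mathbf 1[s'=(i+1,j)]+O(n^{-\beta}). \tag{13}$$

All switches have their heads in $Z$, so directed distances to $Z\cup\operatorname{supp}f$ are the same in $\sigma$ and $\sigma'$. Hence a short walk in $\sigma'$ that ends in this set can leave a node of a good chain only along an edge revealed by that chain.

No such edge leaves $\operatorname{hd}(e_{ij})$ for $i\ge1$. From $\operatorname{hd}(h_{ij})$, the walk can only follow the $i$-th link and then the edge $e_{i-1,j}$. If $i\ge2$, it can go no further. If $i=1$, shielding keeps the rest of the walk inside $\tau$, so it never returns to $Z$.

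The walks that consist of the first link, the edge $e_{0j}$ and a short walk contribute exactly $g_j\omega_{1j}$ to $b_{(1,j)}$. The $(i+1)$-th link contributes $\omega_{i+1,j}$ to $K_{(i,j),(i+1,j)}$. All other contributing walks are long, which proves (13).

To control $X_s$, split each walk at its last visit to $Z$. In every $\sigma_y$ this gives
$$w_u=\phi_u+\sum_{z\in Z}\psi_{uz}w_z,\qquad \phi_u=O(W_u),\qquad\sum_z\psi_{uz}=O(W_u/n),$$
with nonnegative coefficients that do not depend on $y$. By (3), the tail of a side edge that is not heavy therefore has flow $O(n^{\beta/4})$, and this flow varies with $y$ by $O(n^{-3\beta/4})$.

In a good chain, only side edges enter $\operatorname{tl}(h_{ij})$ and $\operatorname{tl}(e_{rj})$. In $\sigma'$, the $i$-th link is fed only by side edges and by $\operatorname{tl}(h_{ij})$, and each step along it multiplies incoming flow by at most $\alpha$. So $X_s=O(n^{\beta/4})$ for all $s$.

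Moreover, $X_{(r,j)}$ is within $o(1)$ of the difference of flows in (12). By (10), $\langle\theta_jX_{(r,j)}\rangle$ is bounded below by a positive constant.

**Step 4: expansion.** As a function of the remaining bits, the flow satisfies
$$w(\sigma_y)=w'+\sum_sy_s\,R'p_s\,q_s^\top w(\sigma_y).$$
By (9) and (13), the absolute row sums of $K$ are at most $2\rho=o(1)$, and $\|b\|_1=O(M\rho)$. Iterating gives the convergent series
$$\xi f^\top w(\sigma_y)=\xi f^\top w'+\xi\sum_{\ell\ge1}\ \sum_{s_1,\dots,s_\ell}b_{s_1}K_{s_1s_2}\cdots K_{s_{\ell-1}s_\ell}X_{s_\ell}\ y_{s_1}\cdots y_{s_\ell}.$$

Let $\Phi_0$ collect the constant and the terms with $\ell<r$. In the other terms, split each factor $b$ or $K$ into its main part and its error according to (13). The products that use only main parts sum to
$$\sum_{j\text{ good}}\theta_jX_{(r,j)}\prod_{i=1}^ry_{ij}.$$
Each remaining product contains an error factor. By (9), their sum $P$ satisfies
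$$\|P\|=O\Big(|\xi|M^2n^{-\beta}n^{\beta/4}\sum_{\ell\ge r}\ell\,2^\ell(2\rho)^{\ell-1}\Big)=O\big(|\xi|\rho^{r-1}M^2n^{-3\beta/4}\big)\le n^{-\beta/2}\cdot\text{polylog}\le1 .$$
Lemma 8 now applies with $J=\Omega(M)$. Averaging over the fixed bits gives (11). ∎

### 7.3 Proof of Lemma 2

Starting from $\tau_0$, reveal the in-edges of $v$. We may assume that their tails form a set $N(v)\ne S$ with $|N(v)|=|S|=k_v$, and that $v\notin S$. Otherwise the event in the lemma is empty. Then $f=\mathbf 1_S-\mathbf 1_{N(v)}$ has entries of both signs, and $f^\top w=w(S)-w(N(v))$.

Put $\ell=\lceil(B+3)\log_2\log n\rceil$. For each $o\in\operatorname{supp}f$ consider the following exploration. Reveal the in-ball of depth $\ell$ of $o$, and call a node a *leaf* if it has a walk with exactly $\ell$ edges to $o$. Then reveal all short walks that start at leaves. The resulting partial configuration $\tau_o$ has at most $n^{1/3}$ edges and shields all leaves.

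Let $\mathcal A_o$ be the event that at least $M$ leaves $a$ have an in-stub not matched by $\tau_o$ and satisfy
$$|g(a)|\ge(1-\alpha)(\alpha/\Delta)^{\ell+1}. \tag{14}$$
This event is determined by $\tau_o$, and the right side of (14) is $1/\text{polylog}$. Apply Proposition 9 with a sufficiently large constant in place of $B$, and bound the characteristic function by $1$ at the remaining small frequencies. Inequality (8) gives
$$\Pr\big(\mathcal A_o\text{ and }|f^\top w|\le\varepsilon\ \big|\ \tau_0\big)\le\varepsilon\cdot\text{polylog}.$$

There are at most $2\Delta$ choices of $o$. It remains to show that some $\mathcal A_o$ occurs whenever $v$ is tree-like. In both cases below, the exploration stays within distance $2\ell+2L+1\le3L$ of $v$, so it takes place in a tree.

*Case 1: some $o$ with $f_o=1$ is within undirected distance $\ell+L+1$ of $v$.* Choose an in-edge of $o$ that is not on the tree path from $o$ to $v$. By (A), at least $2^{\ell-1}$ leaves $a$ reach $o$ through this edge. The walk from $a$ to $o$ has some weight $\omega\ge(\alpha/\Delta)^{\ell+1}$.

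A short walk from $a$ to a node with $f_u=-1$ extends by one edge to $v$. It thus follows the tree path from $a$ to $v$, and passes $o$ before it reaches $u$. There is at most one such walk, and its weight is at most $\alpha\omega$. Hence $g(a)\ge(1-\alpha)\omega$, which gives (14).

*Case 2: there is no such node.* Choose $o$ with $f_o=-1$. No short walk from a leaf reaches a node with $f_u=1$. So all leaves satisfy (14), and there are at least $2^\ell$ of them.

In either case, the exploration reveals no edge into a leaf. Such an edge would give some leaf two walks of different lengths to $o$, which is impossible in a tree. At most $\log^Bn+\Delta$ edges were revealed beforehand. So at least $2^{\ell-1}-\log^Bn-\Delta\ge M$ leaves satisfy (14) and have an unmatched in-stub, and $\mathcal A_o$ occurs. ∎
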